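\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\e}{{\rm e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\cl}[1]{{\mathcal #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rema}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Tightness and exponential tightness of Gaussian probabilities on nilpotent Polish groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every Brownian motion on a nilpotent Polish group is generated by independent real Brownian motions and satisfies Schilder's Large Deviation Principle in small time. On such a group a tight family of Brownian motions is exponentially tight in small time, and a sequence that converges in law has the Large Deviations of its limit at every speed. No linear or differentiable structure is assumed. On general Polish groups, and already on a metabelian one, the best speed of exponential tightness valid for all Brownian motions at time $\ep$ drops from $1/\ep$ to $\log(1/\ep)$.
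\end{abstract}

\section{Introduction}
Let $G$ be a Polish group with unit $e$. A {\it Brownian motion} on $G$ is a continuous process $(B(t))_{t\ge0}$, with $B(0)=e$, whose increments $B(s,t)=B(s)^{-1}B(t)$ are stationary and independent. The laws of the r.v.'s $B(t)$ are the Gaussian probabilities of $G$. We study the Large Deviations, as $\ep\to0$, of
$$
B^\ep=(B(\ep t))_{0\le t\le1}
$$
in the space $\cl C(G)$ of continuous paths $[0,1]\to G$ starting at $e$, endowed with uniform convergence. Tightness and convergence in law of Brownian motions always refer to their laws on $\cl C(G)$.

If $G$ is a separable Banach space and $B$ is centered, then $B^\ep$ has the law of $\sqrt\ep\,B$ and the answer is Schilder's theorem (\cite{schilder}, \cite{dv}). Baldi \cite{baldi} proved two stronger facts in this setting (see also Chevet \cite{chevet}). If a Gaussian sequence $(X_n)_n$ is tight, then $(g_n^{-1/2}X_n)_n$ is exponentially tight at every speed $g_n\to\infty$. If $X_n\to X$ in law, however slowly, then $(g_n^{-1/2}X_n)_n$ obeys the same Large Deviation Principle (LDP) as $(g_n^{-1/2}X)_n$. His proofs use linear functionals and the convex compact sets of de Acosta \cite{deaco}. Written in terms of $B^\ep$, however, both statements make sense on every Polish group. One may thus ask whether independence and stationarity of the increments, together with continuity of the paths, are enough to produce them.

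Versions of Schilder's theorem are known for Lie groups \cite{az}, loop groups (\cite{fz}, \cite{ik}), Gaussian rough paths (\cite{lqz}, \cite{fv}) and Gaussian models \cite{cf}. In these works the process is constructed from a given Wiener process, through a differential equation or a chaos expansion. On a general Polish group no such Wiener process is given. There may be no Lie algebra to work with, and even a commutative Polish group may have no nontrivial continuous unitary representation \cite{hc}.

Let $W=(W_i)_{i\in N}$ be an at most countable family of independent standard real Brownian motions. We say that $W$ {\it drives} $B$ if $(B,W)$ is a Brownian motion on $G\times\R^N$ and $B$ is adapted to the completed filtration of $W$. If the two filtrations coincide, $W$ is a {\it linearization} of $B$. Tsirelson \cite{ts98} proved that linearizations exist on the unitary group of a Hilbert space and on commutative Polish groups, and conjectured that they fail to exist on some Polish group. If $W$ drives $B$, there are Borel maps $F_a:\cl C(\R^N)\to\cl C(G)$ such that
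\begin{equation}\label{F}
B^a=F_a(W^a)\quad\mbox{a.s.},\qquad 0<a\le1\ .
\end{equation}
We set $H=\ell^2(N)$ and denote by $\cl H$ the space of absolutely continuous paths $h:[0,1]\to H$ with $h(0)=0$ and $\|h\|^2=\int_0^1|h'(t)|^2\,dt<\infty$.

Our first result constructs the Wiener process and the rate function.

\begin{theorem}\label{t1}
Every Brownian motion $B$ on a nilpotent Polish group $G$ has a linearization $W$. For every $h\in\cl H$ the r.v.'s $F_\ep(W^\ep+h)$ converge in probability, as $\ep\to0$, to a deterministic path $\Phi(h)$. There is a continuous map $\exp:H\to G$ such that each $t\mapsto\exp(tv)$ is a one-parameter subgroup and
\begin{equation}\label{prod}
\Phi(h)(t)=\lim_{n\to\infty}\prod_{i=1}^n\exp\Bigl(h\bigl(\tfrac{it}n\bigr)-h\bigl(\tfrac{(i-1)t}n\bigr)\Bigr),
\end{equation}
the factors being ordered from left to right. The function
\begin{equation}\label{rate}
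I_B(x)=\inf\bigl\{\tfrac12\|h\|^2;\ \Phi(h)=x\bigr\},\qquad x\in\cl C(G),
\end{equation}
(with $\inf\emptyset=+\infty$) has compact level sets.
\end{theorem}

The following is the main result of the paper.

\begin{theorem}\label{t2}
Let $G$ be a nilpotent Polish group.

a) Let $\cl B$ be a tight family of Brownian motions on $G$. For every $R>0$ there is a compact set $K_R\subset\cl C(G)$ such that
$$
\P(B^\ep\notin K_R)\le\e^{-R/\ep}\qquad\mbox{for all }B\in\cl B,\ 0<\ep\le1\ .
$$

b) Let $B_n,B$ be Brownian motions on $G$ such that $B_n\to B$ in law, and let $g_n\to\infty$. Then $(B_n^{1/g_n})_n$ satisfies an LDP on $\cl C(G)$ with speed $g_n$ and rate function $I_B$.
\end{theorem}

For $B_n\equiv B$, part b) is Schilder's theorem for an arbitrary Brownian motion on an arbitrary nilpotent Polish group. It yields Varadhan's formula with a Carnot--Carath\'eodory distance whose balls are compact (Corollary \ref{var}). The commutative case extends Baldi's LDP for centered r.v.'s to spaces that are not locally convex (Example \ref{fspace}).

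Nilpotency cannot be weakened to solvability, and the loss can be measured exactly.

\begin{theorem}\label{t3}
a) Let $\cl B$ be a tight family of Brownian motions on any Polish group $G$. For every $R>0$ there is a compact set $K_R\subset\cl C(G)$ such that $\P(B^\ep\notin K_R)\le\ep^R$ for all $B\in\cl B$ and $0<\ep\le1$.

b) Let $g$ be a positive function with $\limsup_{\ep\to0}g(\ep)/\log(1/\ep)=\infty$. On the metabelian Polish group $C_0(\R^3)\rtimes\R^3$ there is a Brownian motion $B$, which has a linearization, such that for every compact set $K$
$$
\limsup_{\ep\to0}\frac1{g(\ep)}\log\P(B(\ep)\notin K)=0\ .
$$
\end{theorem}

The proofs of Theorems \ref{t1} and \ref{t2} rest on one operation: cut $B$ into short pieces and delete some of them at random. The result is a time change of a copy of $B$, so tightness is preserved. By nilpotency it is also a polynomial function of the set of deleted pieces. This will express $B^\ep$ as a product of a fixed number of dependent copies of $B$ and of their inverses, each run for a time of order $1$, where tightness is available. That identity takes the place of convexity.

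In \S\ref{s-thin} we introduce this operation and in \S\ref{s-skel} we use it to construct $\Phi$. In \S\ref{s-stab} we prove that deleting a small fraction of the pieces has a uniformly small effect, and deduce Theorem \ref{t1}. The two parts of Theorem \ref{t2} are proved in \S\ref{s-et} and \S\ref{s-ld}. Examples and the proof of Theorem \ref{t3} are in \S\ref{s-ex}.

\section{Thinning and finite differences}\label{s-thin}
We fix a complete compatible metric $d\le1$ on $G$ and also write $d$ for the uniform metric on $\cl C(G)$, which is a Polish group under pointwise multiplication. Until \S\ref{s-ex}, $G$ is nilpotent of class at most $m$, where $m\ge1$, and
$$
k=m+1,\qquad b=\frac1{2k}\ .
$$
We denote by $\{e\}=Z_0\subset Z_1\subset\dots\subset Z_m=G$ the upper central series. These subgroups are closed and normal, $G/Z_{i-1}$ is Polish, and its center is $Z_i/Z_{i-1}$. Commutative groups are written additively.

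Let $J\mapsto y(J)$ be a $G$-valued map on the finite subsets of some index set. Its differences are
$$
\partial_jy(J)=y(J\setminus\{j\})^{-1}\,y(J\cup\{j\})\ .
$$
The next lemma is a special case of the Lazard--Leibman theorem on polynomial maps (\cite{leib}, \cite{gt}). We include the short proof.

\begin{lem}\label{alg}
Let $y$ be a finite pointwise product of constant maps and of maps $J\mapsto x^{1_{\{j\in J\}}}$, $x\in G$. Then $\partial_{j_1}\cdots\partial_{j_k}y\equiv e$ for all $j_1,\dots,j_k$. In particular there is a group word $w$, depending only on $m$, such that, when the index set is $\{1,\dots,k\}$,
\begin{equation}\label{word}
y(\emptyset)=w\bigl((y(J))_{J\ne\emptyset}\bigr)\ .
\end{equation}
\end{lem}
\begin{proof}
Let $G_0=G_1=G$ and $G_{i+1}=[G,G_i]$ for $i\ge1$, so that $[G_i,G_l]\subset G_{i+l}$ and $G_k=\{e\}$. Let $Q_r$ be the group generated by the maps $J\mapsto x^{1_{\{T\subset J\}}}$ with $T$ finite and $x\in G_{|T|+r}$. The commutator of the maps given by $(x,T)$ and $(x',T')$ is the map given by $([x,x'],T\cup T')$. Hence every $Q_r$ is normal in $Q_0$.

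The homomorphisms $y\mapsto y(\cdot\cup\{j\})$ and $y\mapsto y(\cdot\setminus\{j\})$ both fix a generator of $Q_r$ with $j\notin T$, and both send a generator with $j\in T$ into $Q_{r+1}$. So they agree on $Q_r$ modulo $Q_{r+1}$, i.e. $\partial_jQ_r\subset Q_{r+1}$. As $y\in Q_0$ and $Q_k$ is trivial, the first assertion follows. Finally $\partial_1\cdots\partial_ky$ is a word in which every $y(J)$ occurs exactly once, with exponent $\pm1$, and we can solve for $y(\emptyset)$.
\end{proof}

For $m=1$, \eqref{word} reads $y(\emptyset)=y(\{1\})+y(\{2\})-y(\{1,2\})$.

The maps $F_a$ are only measurable. The following standard fact lets us pass to the limit in them.

\begin{lem}\label{lusin}
Let $F$ be a Borel map between Polish spaces and $\mu$ a probability on its domain. Assume that the laws of $\xi_n$ and $\xi$ have densities that are bounded in $L^2(\mu)$. If $(\xi_n,\eta_n)\to(\xi,\eta)$ in law, with $\eta_n,\eta$ in a Polish space, then $(F(\xi_n),\eta_n)\to(F(\xi),\eta)$ in law. If $\xi_n\to\xi$ in probability, then $F(\xi_n)\to F(\xi)$ in probability.
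\end{lem}
\begin{proof}
By Lusin's theorem and the Cauchy--Schwarz inequality, $F$ is continuous on a closed set $L$ such that $\P(\xi\notin L)$ and $\sup_n\P(\xi_n\notin L)$ are as small as we wish. For $\varphi$ bounded and continuous, extend $(u,v)\mapsto\varphi(F(u),v)$ from $\{u\in L\}$ to a continuous function with the same bound. This gives the first assertion. For the second take $\eta_n=\eta=F(\xi)$.
\end{proof}

Let $B$ be a Brownian motion on $G$ and let $\zeta_1,\zeta_2,\dots$ be i.i.d., uniform on $[0,1]$ and independent of $B$. For $n\ge1$ and a Borel set $A\subset[0,1]$, the {\it thinned process} $S^n_A\in\cl C(G)$ is defined as follows. On the cell $[\frac{i-1}n,\frac in]$ it has the same increments as $B$ if $\zeta_i\in A$, and it is constant otherwise.

If $A$ has positive measure, the concatenation $\widetilde B$ of the retained pieces has the law of $B$, and
\begin{equation}\label{tc}
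S^n_A=\widetilde B\circ\tau,\qquad \tau(t)=\int_0^t1_A(\zeta_{\lceil ns\rceil})\,ds\ .
\end{equation}
The $1$-Lipschitz maps of $[0,1]$ into itself that fix $0$ form a compact set, and composition is continuous. Therefore:
\begin{equation}\label{tight}
\mbox{if $\cl B$ is tight, so is the family of all the $S^n_A$ and $B^a$, $a\le1$, with $B\in\cl B$.}
\end{equation}
Given disjoint sets $A_j$, we write $A_J=\bigcup_{j\in J}A_j$. For numbers $a_j$ and paths $\om_j$, the symbols $a_J$ and $\om_J$ denote the sums over $J$.

When $W$ drives $B$, we denote by $\gamma_a$ the law of $W^a$, i.e. the Wiener measure of variance $a$ on $\cl C(\R^N)$. It is quasi-invariant under translation by $h\in\cl H$. The Cameron--Martin density has $L^2$ norm $\e^{\|h\|^2/2a}$, so for every Borel set $\Gamma$
\begin{equation}\label{cm}
\gamma_a\{\om;\ \om+h\in\Gamma\}\le\e^{\|h\|^2/2a}\,\gamma_a(\Gamma)^{1/2}\ .
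\end{equation}

\begin{lem}\label{limit}
Assume that $W$ drives $B$. Let $A_j$ be finitely many disjoint Borel subsets of $[0,1]$, of measures $a_j>0$, and let $\om_j\sim\gamma_{a_j}$ be independent. Then, as $n\to\infty$,
$$
(S^n_{A_J})_{J\ne\emptyset}\to(F_{a_J}(\om_J))_{J\ne\emptyset}\qquad\mbox{in law.}
$$
\end{lem}
\begin{proof}
Thin the pair $(B,W)$, and call $T^n_A$ the thinning of $W$. By \eqref{tc}, $(S^n_{A_J},T^n_{A_J})$ is a copy $(\widetilde B,\widetilde W)$ of $(B,W)$ composed with a time change, which tends to $t\mapsto a_Jt$ uniformly in probability. Put $\xi^n_J=\widetilde W^{a_J}$, which has law $\gamma_{a_J}$ for every $n$. The distance between $S^n_{A_J}$ and $F_{a_J}(\xi^n_J)$, and that between $T^n_{A_J}$ and $\xi^n_J$, tend to $0$ in probability.

Given $(\zeta_i)_i$, the $\xi^n_{\{j\}}$ are built from disjoint sets of cells, so their joint law is that of the $\om_j$. Since $T^n_{A_J}=\sum_{j\in J}T^n_{A_j}$, we get $(\xi^n_J)_J\to(\om_J)_J$ in law. Now apply Lemma \ref{lusin} to one component after the other.
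\end{proof}

Take $A_0$ of measure $\ep\le\frac12$ and $A_1,\dots,A_k$ of measure $b$. For every $t$, Lemma \ref{alg} applies to $J\mapsto S^n_{A_0\cup A_J}(t)$. Letting $n\to\infty$ in \eqref{word} we obtain the identity announced in the introduction:
\begin{equation}\label{key}
F_\ep(\om_0)=w\bigl((F_{\ep+|J|b}(\om_0+\om_J))_J\bigr)\qquad\mbox{a.s.}
\end{equation}
Here $\om_0\sim\gamma_\ep$ and $\om_1,\dots,\om_k\sim\gamma_b$ are independent. Inside $w$, the index $J$ always runs over the nonempty subsets of $\{1,\dots,k\}$.

\section{The skeleton}\label{s-skel}
In this section we assume that $W$ drives $B$. For a path $x$ in a group and $0\le s<s+u\le1$, let $\theta_{s,u}x(t)=x(s)^{-1}x(s+ut)$. As $(B,W)$ has stationary increments,
\begin{equation}\label{coc}
\theta_{s,u}F_a(\om)=F_{au}(\theta_{s,u}\om)\qquad\mbox{for $\gamma_a$-a.e. }\om\ .
\end{equation}

\begin{prop}\label{skel}
All the assertions of Theorem \ref{t1} concerning $\Phi$, $\exp$ and $I_B$ hold. Moreover $\Phi$ is weakly continuous on the balls of $\cl H$ and, for every $h\in\cl H$,
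\begin{equation}\label{phi}
\Phi(h)=w\bigl((F_{|J|b}(h+\om_J))_J\bigr)\qquad\mbox{a.s.}
\end{equation}
\end{prop}
\begin{proof}
Let $0<a\le\frac12$ and let $\om\sim\gamma_1$, $\om'\sim\gamma_a$ be independent. We first check that
\begin{equation}\label{one}
F_{a+\ep}(\sqrt\ep\,\om+\om')\to F_a(\om')\qquad\mbox{in probability as }\ep\to0\ .
\end{equation}
Put $\xi=\sqrt\ep\,\om+\om'$ and $u=a/(a+\ep)$. By \eqref{coc}, the distance between $F_{a+\ep}(\xi)$ and $F_a(\theta_{0,u}\xi)$ has the law of $d(B^{a+\ep},B^a)$, which tends to $0$. The path $\theta_{0,u}\xi$ has law $\gamma_a$ and tends to $\om'$, so Lemma \ref{lusin} gives \eqref{one}.

By quasi-invariance we may replace $\om'$ by $h+\om'$ in \eqref{one}, and $\om_0$ by $\sqrt\ep\,\om+h$ in \eqref{key}. Hence $F_\ep(\sqrt\ep\,\om+h)$ converges in probability to the right-hand side of \eqref{phi}. The limit is a function of $\om$, and also a function of the independent vector $(\om_1,\dots,\om_k)$. It is therefore a constant, which we call $\Phi(h)$.

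If $h_n\to h$ weakly in $\cl H$, then $(h_n)_n$ is bounded and every coordinate of $h_n$ converges uniformly. By \eqref{phi} and Lemma \ref{lusin}, $\Phi(h_n)\to\Phi(h)$. Thus the infimum in \eqref{rate} is attained when finite, and the level sets
\begin{equation}\label{level}
\cl K_B(r):=\{I_B\le r^2/2\}=\{\Phi(h);\ \|h\|\le r\}
\end{equation}
are compact.

Translating \eqref{coc} by $h$ and letting $a\to0$ we get
\begin{equation}\label{coc2}
\theta_{s,u}\Phi(h)=\Phi(\theta_{s,u}h)\ .
\end{equation}
Define $\exp(v)=\Phi(h_v)(1)$, where $h_v(t)=tv$. This map is continuous, and \eqref{coc2} gives $\Phi(h_v)(t)=\exp(tv)$ and $\exp((s+t)v)=\exp(sv)\exp(tv)$ for $s,t\ge0$. It also shows that, for piecewise linear $h$, $\Phi(h)(1)$ is the ordered product of the exponentials of the increments of $h$. The polygonal interpolations of $\theta_{0,t}h$ converge to it in $\cl H$, whence \eqref{prod}.

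It remains to prove that $c(v):=\exp(v)\exp(-v)$ equals $e$. The polygonal paths whose increments over $2n$ equal intervals are alternately $v/n$ and $-v/n$ tend weakly to $0$. Hence $c(v/n)^n\to e$. Assume that $c$ takes its values in $Z_i$, which is true for $i=m$. Modulo $Z_{i-1}$ the element $c(v/n)$ is central, so $\exp(v/n)$ and $\exp(-v/n)$ commute and $c(v)=c(v/n)^n$. Letting $n\to\infty$ gives $c(v)\in Z_{i-1}$. By induction $c\equiv e$.
\end{proof}

\begin{cor}\label{ab}
Let $G$ be commutative (so $m=1$) and let $W$ drive $B$. Then, for every $h\in\cl H$,
\begin{equation}\label{shift}
F_b(\om+h)=F_b(\om)+\Phi(h)\qquad\mbox{for $\gamma_b$-a.e. }\om\ .
\end{equation}
The maps $\Phi$ and $\exp$ are additive. If $\exp\equiv0$, then $B$ is deterministic.
\end{cor}
\begin{proof}
Since $\Phi(0)=0$, \eqref{phi} gives $F_{2b}(\om_1+\om_2)=F_b(\om_1)+F_b(\om_2)$. Replace $\om_1$ by $\om_1+h$ and insert the result in \eqref{phi}. This yields \eqref{shift}, and additivity follows. If $\exp\equiv0$, then $\Phi\equiv0$ by \eqref{prod}. So $F_b$ is invariant under all Cameron--Martin translations, hence a.s. constant.
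\end{proof}

\section{Stability of tight families}\label{s-stab}
We now drop the assumption that a driving process exists. We need the following results of Tsirelson (\cite{ts98}, 1.8, 1.13, 2.3 and 2.14; see also the survey \cite{ts04}). If $E$ is a finite union of subintervals of $[0,1]$, let $\cl F_E$ be the $\sigma$-algebra generated by the increments of $B$ within these intervals.

\begin{theorem}[Tsirelson]\label{ts}
Let $B$ be a Brownian motion on a Polish group.

a) If the group is commutative, $B$ has a linearization.

b) For every $f\in L^2(\cl F_{[0,1]})$ there is a finite measure $\mu_f$ on the compact sets $M\subset[0,1]$ such that $\mu_f\{M\ni t\}=0$ for every $t$ and
$$
\mu_f\{M\subset E\}=\|\E[f\,|\,\cl F_E]\|_2^2\qquad\mbox{for every }E\ .
$$
If $\mu_f$ is carried by the finite sets for a dense set of $f$'s, then $B$ has a linearization.
\end{theorem}

Two linearizations $W,W'$ of the same process are related by $W'=UW$ for an orthogonal matrix $U$. Indeed, the increments of $W'$ in an interval are functions of those of $W$ in that interval. So each $W'_i(1)$ lies in the first Wiener chaos of $W$, and its kernel is constant in time by stationarity. The same holds with $W$ and $W'$ exchanged.

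\begin{lem}\label{rs}
Let $Z$ be a commutative Polish group and let $C=(C_j)_{j\in\Z}$ be a Brownian motion on $Z^{\Z}$ whose law is invariant under the shift $\sigma$ of the index $j$. If the family of the sums $\sum_{j\in J}C_j$, $J$ finite, is tight, then $C=0$.
\end{lem}
\begin{proof}
Let $W$ be a linearization of $C$, given by Theorem \ref{ts} a). We apply Corollary \ref{ab} and write $\exp=(\phi_j)_{j\in\Z}$, where $\phi_j:H\to Z$ is additive.

The process $W$ is a function of $C$. The same function of $\sigma C$ is another linearization of $C$, so it equals $UW$ with $U$ orthogonal on $H$. Thus $\sigma F_b(\om)=F_b(U\om)$ a.s. Translating $\om$ by $h$ translates $U\om$ by $Uh$, so \eqref{shift} gives $\sigma\Phi(h)=\Phi(Uh)$. Therefore $\phi_j=\phi_0\circ U^j$.

Let $p(z)=\sum_{j=0}^l s_jz^j$ range over the polynomials with coefficients $s_j=\pm1$. The processes $\sum_js_jC_j$ form a tight family. By \eqref{cm} there is a compact set $K\subset\cl C(Z)$ which contains $\sum_js_j(F_b(\om+h_v))_j$ with probability greater than $\frac12$, for all such $p$ and all $|v|\le1$. Comparing $v$ with $0$ in \eqref{shift}, we see that all the paths $t\mapsto\phi_0(t\,p(U)v)$ lie in the compact set $K-K$. They are equicontinuous at $t=0$, which means that
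\begin{equation}\label{equi}
\phi_0(p(U)v)\to0\quad\mbox{as $|v|\to0$, uniformly in }p\ .
\end{equation}
The Rudin--Shapiro polynomials, defined by $p_0=q_0=1$, $p_{l+1}=p_l+z^{2^l}q_l$ and $q_{l+1}=p_l-z^{2^l}q_l$, have coefficients $\pm1$. By induction
$$
p_l(U)p_l(U)^*+q_l(U)q_l(U)^*=2^{l+1}\,{\rm Id}\ .
$$
So every $v\in H$ can be written $v=p_l(U)v'+q_l(U)v''$ with $|v'|,|v''|\le2^{-(l+1)/2}|v|$. Letting $l\to\infty$, \eqref{equi} gives $\phi_0(v)=0$.

By Corollary \ref{ab}, $C$ is deterministic. Hence $C_j(t)=c(t)$ for all $j$, with $c$ additive. But $c(t)=\sum_{j=1}^lC_j(t/l)$ tends to $0$ as $l\to\infty$, by equicontinuity of the sums. So $c=0$.
\end{proof}

The following is the main result of this section. We shall use the remark that, if $Y,Y'$ are paths in a group and $C=Y^{-1}Y'$ takes its values in the center, then
\begin{equation}\label{central}
C(s,t)=Y(s,t)^{-1}Y'(s,t)\ .
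\end{equation}

\begin{theorem}\label{stab}
Let $\cl B$ be a tight family of Brownian motions on a nilpotent Polish group. Then
$$
\lim_{\ep\to0}\ \sup_{B\in\cl B}\ \limsup_{n\to\infty}\ \E\,d\bigl(B,S^n_{[\ep,1]}\bigr)=0\ .
$$
\end{theorem}
\begin{proof}
Otherwise there are $B_l\in\cl B$, $\ep_l\to0$ and $n_l\to\infty$ along which the expectation stays bounded away from $0$. Fix a bijection $\nu:\Z\to\{0,1,\dots\}$ with $\nu(0)=0$ and put $A^l_j=[\nu(j)\ep_l,(\nu(j)+1)\ep_l)$. For finite $J\subset\Z$ let
$$
Y^l_J=S^{n_l}_{[0,1]\setminus A^l_J}
$$
be the corresponding thinning of $B_l$. By \eqref{tight}, along a subsequence $(Y^l_J)_J$ converges in law, in the countable product, to a family $(Y_J)_J$. It has the following properties.

\begin{itemize}
\item[i)] It is a Brownian motion on the product group. Indeed it is continuous, and the increments of $(Y^l_J)_J$ over the successive cells of length $1/n_l$ are i.i.d. (We extend it beyond $[0,1]$ by concatenating independent copies.)
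\item[ii)] Its law is invariant under permutations of $\Z$. Indeed, for large $l$, any given finitely many $A^l_j$ are disjoint subsets of $[0,1]$ of equal measure.
\item[iii)] The laws of the $Y_J$ form a tight family, by \eqref{tight}.
\item[iv)] All the differences of order $k$ of $J\mapsto Y_J$ are trivial. Indeed Lemma \ref{alg} applies to $J\mapsto Y^l_J(t)$, as $x^{1_{\{j\notin J\}}}=x\,(x^{-1})^{1_{\{j\in J\}}}$.
\end{itemize}

We prove that $Y_J=Y_\emptyset$ for all $J$. For $J=\{0\}$ this is the desired contradiction.

Assume that all the $C_J=Y_\emptyset^{-1}Y_J$ take their values in $Z_i$, which is true for $i=m$. It suffices to show that they take their values in $Z_{i-1}$. We pass to the quotient $G/Z_{i-1}$, where i)--iv) still hold and the $C_J$ take their values in the center $Z$. By \eqref{central}, $(C_J)_J$ is a Brownian motion on a countable power of $Z$. It inherits ii) and iii), and also iv) because $\partial_jC=\partial_jY$.

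Suppose that, for some $r\ge1$, all the differences of $C$ with respect to $r+1$ distinct indices vanish. Fix distinct indices $j_2,\dots,j_r$ and let $D=\partial_{j_2}\cdots\partial_{j_r}C$ (so $D=C$ if $r=1$). For $j\in\Z':=\Z\setminus\{j_2,\dots,j_r\}$, the process $D_j=\partial_jD(J)$ does not depend on $J$. Hence, for finite $J\subset\Z'$,
$$
\sum_{j\in J}D_j=D(J)-D(\emptyset)\ .
$$
The right-hand side is a signed sum of $2^r$ of the processes $C_{J'}$, so these sums form a tight family. Also $(D_j)_{j\in\Z'}$ is a Brownian motion whose law is invariant under permutations of $\Z'$. After relabelling $\Z'$ by $\Z$, Lemma \ref{rs} gives $D_j=0$. So all the differences with respect to $r$ distinct indices vanish.

Descending from $r=m$ to $r=1$ we obtain $C_J=C_\emptyset=0$ in $Z$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Proposition \ref{skel} we only have to find a linearization. Let $f=\varphi(B)$, with $\varphi$ Lipschitz on $\cl C(G)$. Such r.v.'s are dense in $L^2(\cl F_{[0,1]})$. Let $E$ be the union of the cells of $[0,1]$ that are retained in $S^n_{[\ep,1]}$. For fixed $(\zeta_i)_i$ the r.v. $\varphi(S^n_{[\ep,1]})$ is $\cl F_E$-measurable, so
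$$
\mu_f\{M\not\subset E\}=\|f-\E[f\,|\,\cl F_E]\|_2^2\le\|\varphi(B)-\varphi(S^n_{[\ep,1]})\|_2^2\ .
$$
Let $N_n(M)$ be the number of cells that meet $M$. Averaging over $(\zeta_i)_i$ gives
$$
\int\bigl(1-(1-\ep)^{N_n(M)}\bigr)\,d\mu_f(M)\le{\rm Lip}(\varphi)^2\,\E\,d\bigl(B,S^n_{[\ep,1]}\bigr)\ .
$$
If $M$ is infinite, $N_n(M)\to\infty$. Let $n\to\infty$ and then $\ep\to0$. By Theorem \ref{stab}, $\mu_f$ is carried by the finite sets, and Theorem \ref{ts} b) applies.
\end{proof}

From now on a linearization is fixed for each $B$. The objects $F_a,\gamma_a,\cl H,\Phi$ depend on $B$, whereas $k$, $b$ and $w$ do not. We can now make \eqref{one} uniform.

\begin{cor}\label{unif}
Let $\cl B$ be a tight family of Brownian motions on a nilpotent Polish group and let $0<a\le\frac12$. With $\om\sim\gamma_\ep$ and $\om'\sim\gamma_a$ independent,
$$
\lim_{\ep\to0}\ \sup_{B\in\cl B}\ \E\,d\bigl(F_{\ep+a}(\om+\om'),F_a(\om')\bigr)=0\ .
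$$
\end{cor}
\begin{proof}
Let $\ep'=\ep/(\ep+a)$ and let $\xi\sim\gamma_{\ep'}$, $\xi'\sim\gamma_{1-\ep'}$ be independent. By Lemma \ref{limit},
$$
\E\,d\bigl(F_1(\xi+\xi'),F_{1-\ep'}(\xi')\bigr)=\lim_{n\to\infty}\E\,d\bigl(B,S^n_{[\ep',1]}\bigr),
$$
which tends to $0$ uniformly in $B$ by Theorem \ref{stab}. Apply $\theta_{0,\ep+a}$, which does not increase $d$, to both paths and use \eqref{coc}.
\end{proof}

\section{Exponential tightness}\label{s-et}
Let $\Psi(u)$ be the probability that an $N(0,1)$ r.v. exceeds $u$. If $\Gamma$ is a Borel set with $\gamma_\ep(\Gamma)\ge1-\Psi(1)$, then for every $r\ge0$
\begin{align}
\gamma_\ep\bigl(\Gamma+\{\|h\|\le r\}\bigr)&\ge1-\Psi(r\ep^{-1/2}+1),\label{iso}\\
\gamma_\ep(\Gamma+h)&\ge\Psi(r\ep^{-1/2}-1)\qquad\mbox{if }\|h\|\le r\ .\label{kl}
\end{align}
These are Borell's isoperimetric inequality \cite{borell} and the shift inequality of Kuelbs and Li \cite{kl}. The use of isoperimetry for Gaussian Large Deviations is classical (see \cite{bal} and \cite{ledoux}, which also treats Wiener chaos). Here the identities \eqref{key} and \eqref{phi} provide the set $\Gamma$.

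\begin{prop}\label{est}
Let $\cl B$ be a tight family of Brownian motions on a nilpotent Polish group, and let $r\ge0$. Then $\bigcup_{B\in\cl B}\cl K_B(r)$ is relatively compact. For every $\delta>0$ there is $\ep_0>0$ such that, for all $\ep\le\ep_0$ and $B\in\cl B$,
\begin{align}
\P\bigl(d(B^\ep,\cl K_B(r))>\delta\bigr)&\le\Psi(r\ep^{-1/2}+1),\label{up}\\
\P\bigl(d(B^\ep,x)\le\delta\bigr)&\ge\Psi(r\ep^{-1/2}-1)\qquad\mbox{for all }x\in\cl K_B(r)\ .\label{low}
\end{align}
\end{prop}
\begin{proof}
Choose $\eta>0$ such that
\begin{equation}\label{eta}
2^k\,\e^{r^2/2b}\,(2\eta)^{1/2}<1\ .
\end{equation}
By \eqref{tight} there is a compact set $K$ with $\gamma_a(F_a\notin K)\le\eta$ for all $a\le1$ and $B\in\cl B$. Let $\|h\|\le r$. By \eqref{cm} and \eqref{eta}, with positive probability all the $F_{|J|b}(h+\om_J)$ belong to $K$. By \eqref{phi}, $\Phi(h)$ then lies in the compact set $w(K,\dots,K)$. This proves the first assertion.

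As $w$ is continuous and $K$ is compact, there is $\delta'>0$ such that
\begin{equation}\label{uc}
y_J\in K,\ d(y_J,y'_J)\le\delta'\ \mbox{ for all }J\quad\Longrightarrow\quad d(w(y),w(y'))\le\delta\ .
\end{equation}
For $\ep\le\frac12$ let $\Gamma$ be the Borel set of the paths $\om$ such that
$$
\gamma_{jb}\bigl\{\xi;\ d\bigl(F_{\ep+jb}(\om+\xi),F_{jb}(\xi)\bigr)>\delta'\bigr\}\le\eta,\qquad j=1,\dots,k\ .
$$
By Corollary \ref{unif} and Markov's inequality there is $\ep_0\le\frac12$ such that $\gamma_\ep(\Gamma)\ge1-\Psi(1)$ for all $\ep\le\ep_0$ and $B\in\cl B$. Let $\Omega_0$ be the set of the paths $\om_0$ for which \eqref{key} holds for a.e. $(\om_1,\dots,\om_k)$. By Fubini's theorem $\gamma_\ep(\Omega_0)=1$. We claim that
\begin{equation}\label{claim}
\om\in\Gamma,\ \|h\|\le r,\ \om+h\in\Omega_0\quad\Longrightarrow\quad d\bigl(F_\ep(\om+h),\Phi(h)\bigr)\le\delta\ .
\end{equation}
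Fix such $\om$ and $h$, and consider the following functions of $(\om_1,\dots,\om_k)$:
$$
y_J=F_{|J|b}(h+\om_J),\qquad y'_J=F_{\ep+|J|b}(\om+h+\om_J)\ .
$$
Almost surely $w(y)=\Phi(h)$ and $w(y')=F_\ep(\om+h)$. For each $J$, by \eqref{cm} applied to $\om_J\sim\gamma_{|J|b}$,
$$
\P\bigl(y_J\notin K\mbox{ or }d(y_J,y'_J)>\delta'\bigr)\le\e^{r^2/2b}(2\eta)^{1/2}\ .
$$
By \eqref{eta}, the hypothesis of \eqref{uc} holds with positive probability. This proves \eqref{claim}. Now \eqref{up} follows from \eqref{iso}, and \eqref{low} follows from \eqref{kl} applied to an $h$ with $\|h\|\le r$ and $\Phi(h)=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2} a)]
Take $r^2/2=R+1$, so that $\Psi(r\ep^{-1/2}+1)\le\e^{-(R+1)/\ep}$. By Proposition \ref{est}, for every $j\ge1$ there are a compact set $L_j$ and $\ep_j>0$ such that
\begin{equation}\label{Lj}
\P\bigl(d(B^\ep,L_j)>1/j\bigr)\le2^{-j}\e^{-R/\ep}\qquad\mbox{for all }B\in\cl B
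\end{equation}
and all $\ep\le\ep_j$. On $[\ep_j,1]$ the right-hand side is bounded away from $0$. So by \eqref{tight} we can enlarge the compact set $L_j$ to make \eqref{Lj} true for all $\ep\le1$. The set $K_R=\bigcap_j\{d(\cdot,L_j)\le1/j\}$ is closed and totally bounded, hence compact. Summing \eqref{Lj} over $j$ concludes the proof.
\end{proof}

\section{Large Deviations}\label{s-ld}
The lower bound \eqref{low} is strictly larger than the upper bound \eqref{up}. Because of this gap, the law of $B^\ep$ for a single value of $\ep$ already locates the level sets approximately. This is why the speed of the convergence $B_n\to B$ plays no role.

\begin{lem}\label{haus}
If $B_n\to B$ in law on a nilpotent Polish group, then $\cl K_{B_n}(r)\to\cl K_B(r)$ in the Hausdorff distance for every $r\ge0$.
\end{lem}
\begin{proof}
The family $\{B,B_1,B_2,\dots\}$ is tight. Fix $\delta>0$, let $\ep=\ep_0$ be given by Proposition \ref{est} and put
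$$
\kappa=\Psi(r\ep^{-1/2}-1)-\Psi(r\ep^{-1/2}+1)>0\ .
$$
For large $n$, the Prokhorov distance between the laws of $B_n^\ep$ and $B^\ep$ is smaller than $\min(\delta,\kappa)$. If $x\in\cl K_{B_n}(r)$, then \eqref{low} for $B_n$ gives
$$
\P\bigl(d(B^\ep,x)\le2\delta\bigr)>\P\bigl(d(B_n^\ep,x)\le\delta\bigr)-\kappa\ge\Psi(r\ep^{-1/2}+1)\ .
$$
By \eqref{up} for $B$, the event on the left meets $\{d(B^\ep,\cl K_B(r))\le\delta\}$. Hence $d(x,\cl K_B(r))\le3\delta$. The roles of $B_n$ and $B$ can be exchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2} b)]
We apply Proposition \ref{est} to $\{B,B_1,B_2,\dots\}$ with $\ep=1/g_n$. Note that $g_n^{-1}\log\Psi(r\sqrt{g_n}\pm1)\to-r^2/2$.

Let $L\subset\cl C(G)$ be closed and nonempty, and let $r^2/2<\inf_LI_B$. The compact set $\cl K_B(r)$ is disjoint from $L$, so their distance exceeds $2\delta$ for some $\delta>0$. By Lemma \ref{haus}, $d(L,\cl K_{B_n}(r))>\delta$ for large $n$, and \eqref{up} applies. Optimizing in $r$,
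$$
\limsup_{n\to\infty}\frac1{g_n}\log\P\bigl(B_n^{1/g_n}\in L\bigr)\le-\inf_LI_B\ ,
$$
a bound which is trivial if the infimum is $0$.

Let $O$ be open and let $x\in O$ with $I_B(x)=r^2/2<\infty$. By Lemma \ref{haus} there are $x_n\in\cl K_{B_n}(r)$ tending to $x$. For some $\delta>0$ and all large $n$, $O$ contains the closed ball of radius $\delta$ around $x_n$. By \eqref{low},
$$
\liminf_{n\to\infty}\frac1{g_n}\log\P\bigl(B_n^{1/g_n}\in O\bigr)\ge-I_B(x)\ .
$$
\end{proof}

\begin{cor}\label{var}
Under the assumptions of Theorem \ref{t2} b), the sequence $(B_n(1/g_n))_n$ satisfies an LDP on $G$ with speed $g_n$ and rate function $\rho^2/2$, where
$$
\rho(x)=\inf\{\|h\|;\ \Phi(h)(1)=x\}\ .
$$
The sets $\{\rho\le r\}$ are compact, $\{\rho<\infty\}$ is a subgroup, and $\rho(x^{-1}y)$ is a left invariant distance on it.
\end{cor}
\begin{proof}
The LDP and the compactness follow from the contraction principle. The infimum is attained, so $\rho$ vanishes only at $e$. Run $h_1$ during a time $s$ and then $h_2$ during a time $1-s$. By \eqref{coc2} the resulting path leads to $\Phi(h_1)(1)\Phi(h_2)(1)$. Its squared norm is $\|h_1\|^2/s+\|h_2\|^2/(1-s)$, and optimizing in $s$ gives $\rho(xy)\le\rho(x)+\rho(y)$. By \eqref{prod}, the path $h(1-\cdot)-h(1)$ leads to $\Phi(h)(1)^{-1}$, so $\rho(x^{-1})=\rho(x)$.
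\end{proof}

\begin{rema}
The speed is exact: unless $B$ is deterministic, $I_B$ is finite at some nonconstant path. Indeed, assume $\Phi\equiv e$ and let $(B',W')$ be an independent copy of $(B,W)$. Suppose that $B^{-1}B'$ takes its values in $Z_i$. By \eqref{central}, its image $D$ in $Z_i/Z_{i-1}$ is a Brownian motion driven by $(W,W')$. The corresponding map $\Phi$ sends $(h_1,h_2)$ to the image of $\Phi(h_1)^{-1}\Phi(h_2)$, so it is trivial. By Corollary \ref{ab}, $D$ is deterministic. It is also symmetric, hence $D(t)=2D(t/2)=0$. Descending induction on $i$ gives $B=B'$, so $B$ is deterministic.
\end{rema}

\section{Examples and concluding remarks}\label{s-ex}
\begin{example}\label{fspace}
Let $E$ be a separable complete metric linear space, not necessarily locally convex, such as $L^p$ with $0\le p<1$. Call $X$ centered Gaussian if $E$ carries a Brownian motion $B$ with $B(t)\sim\sqrt t\,X$ for all $t$. In a Banach space this is the usual notion.

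Let $X_n\to X$ in law, all of them centered Gaussian. The finite dimensional distributions of $B_n$ converge to those of $B$. Moreover $\sqrt{t_n}\,X_n\to0$ in probability whenever $t_n\to0$, which by the strong Markov property is Aldous' condition. Hence $B_n\to B$ in law (\cite{kall}, Chapter 16). By Corollary \ref{ab}, $\exp:H\to E$ is a continuous linear map and $\Phi(h)(1)=\exp(h(1))$. Corollary \ref{var} shows that $(g_n^{-1/2}X_n)_n$ satisfies an LDP at every speed $g_n\to\infty$, with rate function $\frac12\inf\{|v|^2;\ \exp(v)=x\}$. So the LDP of \cite{baldi} for centered r.v.'s holds even when the dual of $E$ is trivial.
\end{example}

\begin{example}
Let $\cl N$ be a separable complete metric algebra with continuous product and $\cl N^{m+1}=\{0\}$. Then $1+\cl N$ is a nilpotent Polish group. This covers the unitriangular matrices over any separable Banach algebra or over $L^0$. It also covers the truncated tensor algebra of any separable Banach space, completed for any submultiplicative tensor norms. Thus, whenever a Banach valued Wiener process lifts to a Brownian motion in such a group, the lift satisfies Theorem \ref{t2}, with no condition on the geometry of the space.
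\end{example}

We now leave the nilpotent setting.

\begin{proof}[Proof of Theorem \ref{t3} a)]
Let $V$ be a neighborhood of $e$ and let $l>R$ be an integer. Choose an open neighborhood $V_1$ of $e$ with $(\overline{V_1})^l\subset V$, and let $\sigma$ be the exit time of $B$ from $V_1$. By tightness there is $t_0>0$ such that, for every $B\in\cl B$, all the increments within $[0,t_0]$ lie in $V_1$ with probability at least $\frac12$. Therefore $\P(\sigma>\ep)^{\lfloor t_0/\ep\rfloor}\ge\frac12$, which gives $\P(\sigma\le\ep)\le c\,\ep$ with $c$ independent of $B$.

In order to leave $V$ by time $\ep$, the process must complete $l$ successive exits of this kind, each within a time $\ep$. By the strong Markov property this has probability at most $(c\,\ep)^l$. So, for small $\ep$, \eqref{Lj} holds with $\ep^R$ in place of $\e^{-R/\ep}$ and with $L_j$ reduced to the constant path. We conclude as in the proof of Theorem \ref{t2} a), since \eqref{tight} does not use nilpotency.
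\end{proof}

The counterexample is built on the thick points of Brownian motion in $\R^3$. Estimate \eqref{thick} below is a crude form of the results of \cite{dprz}.

\begin{proof}[Proof of Theorem \ref{t3} b)]
Let $C_0(\R^3)$ be the Banach space of continuous functions vanishing at infinity. The group is $C_0(\R^3)\times\R^3$ with the product
$$
(f,x)(f',x')=\bigl(f+f'(\cdot+x),\,x+x'\bigr)\ .
$$
Let $\beta$ be a standard Brownian motion in $\R^3$. For $0<r\le\frac12$ put
$$
L_r(t,y)=r^{-2}\int_0^t\bigl(1-|y+\beta(s)|/r\bigr)^+\,ds\ .
$$
We first prove that
\begin{equation}\label{thick}
\E\sup_yL_r(1,y)\le c\log(1/r)\ ,
\end{equation}
where $c$ denotes absolute constants. By scaling and the local integrability of the Green function, $c_0=\sup_y\E L_r(\infty,y)$ is finite and independent of $r$. The Markov property gives $\E[L_r(1,y)^j]\le j!\,c_0^j$, so that $\E[\e^{L_r(1,y)/2c_0}]\le2$ (Khas'minskii's lemma).

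Let $\beta^*=\sup_{s\le1}|\beta(s)|$. The function $L_r(1,\cdot)$ is $r^{-3}$-Lipschitz and vanishes for $|y|>\beta^*+1$. Its supremum thus exceeds by at most $1$ its maximum $L^*$ over the lattice $r^3\Z^3$. By the Cauchy--Schwarz inequality,
$$
\E[\e^{L^*/4c_0}]\le1+\sqrt2\sum_{y\in r^3\Z^3}\P(\beta^*\ge|y|-1)^{1/2}\le c\,r^{-9},
$$
and Jensen's inequality gives \eqref{thick}.

Choose $\ep_j\le\frac12$ tending to $0$ so that, with $\lambda_j=\log(1/\ep_j)$,
$$
g(\ep_j)\ge j^4\lambda_j,\qquad 2j^3\lambda_j\ep_j\le1\ ,
$$
and define
$$
A(t)=\sum_{j\ge1}\frac1{j^2\lambda_j}\,L_{\ep_j}(t,\cdot),\qquad B(t)=(A(t),\beta(t))\ .
$$
The terms are nonnegative and increasing in $t$. By \eqref{thick} the series converges a.s. in $C_0(\R^3)$ uniformly for $t\le1$, hence by stationarity on all bounded intervals. The increment $B(s,t)$ is obtained from $\beta(s+\cdot)-\beta(s)$ in the same way as $B(t-s)$ is obtained from $\beta$. So $B$ is a Brownian motion and $\beta$ is a linearization of it.

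Let $T_j=2j^3\lambda_j\ep_j^2\le\ep_j$. If $|\beta(s)|\le\ep_j/2$ for all $s\le T_j$, then $L_{\ep_j}(\ep_j,0)\ge j^3\lambda_j$, so that $\|A(\ep_j)\|_\infty\ge j$. By scaling and the classical small ball estimate, this event has probability at least $\e^{-cj^3\lambda_j}\ge\e^{-c\,g(\ep_j)/j}$. On a compact set $K$ the first component is bounded. Hence for large $j$
$$
\frac1{g(\ep_j)}\log\P(B(\ep_j)\notin K)\ge-\frac cj\ ,
$$
which concludes the proof.
\end{proof}

In this example the process is generated by a three dimensional Brownian motion. So a linearization alone does not imply Gaussian Large Deviations, and nilpotency is used for more than producing $W$.

Finally, formula \eqref{prod} identifies the directions in which the noise acts, which is all that the Large Deviations depend on. We have not shown that $B$ itself is a limit of products of such exponentials and of a fixed drift, as in the Wong--Zakai theorem, and we do not know whether this holds on every nilpotent Polish group.

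\end{document}
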